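# Uniformly Valid Confidence Regions from the Fast Bootstrap for MM-Estimates of Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theorem for the fast bootstrap of Salibian-Barrera and Zamar concerns one fixed, sufficiently regular distribution. We turn their method into a confidence region for the MM-regression functional whose asymptotic level holds uniformly over all distributions, and hence over whole contamination neighborhoods with arbitrary leverage. The dimension is fixed, the estimates are global minimizers, and the losses are bounded and smooth, with Tukey's bisquare allowed. The method enlarges the bootstrap quantile by an explicit rule and returns a conservative set if the sample fails a check. At regular distributions the check is passed with probability tending to one, and the enlargement is asymptotically the smallest compatible with uniform validity. For a slope at the normal model, with the 95% efficient bisquare, the 95% interval extends about 4.62 standard errors on each side. No uniformly valid interval is shorter by a fixed factor with probability tending to one. The uncorrected interval has worst-case asymptotic coverage below 0.65. For identifiable, nondegenerate distributions we also prove almost sure consistency of the uncorrected method under a single moment condition, whose order cannot be lowered.

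*AMS subject classifications.* 62F35, 62F40, 62G15, 62J05.

*Key words and phrases.* Regression, fast bootstrap, contamination neighborhood, uniform coverage.

## 1. Introduction.

Inference for MM-estimates of regression [Yohai (1987)] with an auxiliary S-scale [Rousseeuw and Yohai (1984)] is often based on the fast bootstrap of Salibian-Barrera and Zamar (2002), henceforth SZ. Each resample costs one weighted least squares fit. Theorem 1 of SZ states that, under moment and nonsingularity conditions, the method has almost surely the same limit law as $\sqrt n(\hat\beta-\beta)$. Here $\beta$ is the value of the MM-functional at the distribution $H$ of the data. Versions for fixed designs, other estimates and large datasets are given by Salibian-Barrera (2006), Salibian-Barrera, Van Aelst and Willems (2008) and Basiri, Ollila and Koivunen (2016).

The method is intended for data in which the contaminating distribution is arbitrary. Three gaps separate the available theory from that setting:

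- *Moments.* An arbitrary contamination need not satisfy any moment condition. Fasano, Maronna, Sued and Yohai (2012) obtain asymptotic normality under $E\|x\|^2<\infty$. The conditions of SZ do not restrict points of zero weight, and we show that for this reason they do not suffice.
- *Uniformity.* Uniform asymptotic normality was proved for location by Salibian-Barrera and Zamar (2004) and for regression by Omelka and Salibian-Barrera (2010). In regression, both the amount and the leverage of the contamination are restricted.
- *Length.* Confidence sets for general minimizers can be built by comparing empirical losses [Vogel (2008)]. Takatsu and Kuchibhotla (2025) use sample splitting to obtain uniformly valid sets that shrink at the right rate. Rates do not tell us how long such a set must be compared with the bootstrap interval.

For a mean, uniform validity excludes useful intervals when the data are unrestricted [Bahadur and Savage (1956)], and it costs nothing asymptotically when they lie in a known bounded set [Romano and Wolf (2000)]. We show that MM-regression falls between these cases. Theorem 2 gives a region whose asymptotic level is uniform over all distributions, without moment, uniqueness or nonsingularity assumptions. At regular distributions it is a fast bootstrap region with a larger quantile. Theorem 3 shows that this quantile cannot be reduced, however small the contamination neighborhood. To our knowledge, neither the constant nor its attainability was known.

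The construction rests on the following observation. Suppose that the sample shows no highly influential point. The distribution may still give mass $\lambda/n$ to such points, since the sample misses them with probability about $e^{-\lambda}$. The loss is bounded by one, so this mass changes $n$ times the objective function by at most $\lambda$. If $J$ is the Hessian, it can therefore move the minimizer by $d/\sqrt n$ only when $d'Jd/2\le\lambda$. We thus protect against every shift $d$, but discount its noncoverage probability by $\exp(-d'Jd/2)$.

Several ingredients are classical. Hiding a small mass is the device of Bahadur and Savage. Point masses of high leverage, and the square-root growth of the bias they cause, are familiar from Martin, Yohai and Zamar (1989) and Yohai and Zamar (1997). Critical values that allow for a bounded shift appear in Fraiman, Yohai and Zamar (2001). Our conservative set follows the loss-comparison idea cited above.

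Section 2 fixes the notation and Section 3 describes the method. Two examples are given in Section 4. Sections 5 and 6 state the asymptotic and optimality results, and Section 7 discusses their scope. All proofs are in the Appendix.

## 2. Definitions and notation.

Let $(y_i,x_i)$, $1\le i\le n$, be independent with distribution $H$, where $x_i=(1,z_i')'\in\mathbb R^p$ and $p$ is fixed. We write $Qf=\int f\,dQ$, $P_n$ for the empirical distribution and $\mathbb P_H$ for probabilities under sampling from $H$. The contamination neighborhood of a central model $H_0$ is
$$\mathcal H_\epsilon=\{(1-\epsilon)H_0+\epsilon H^*: H^*\text{ arbitrary}\}.$$
Throughout, $b\in(0,1)$ and the losses $\rho_0,\rho_1$ satisfy:

R1. $\rho_j$ is even and nondecreasing on $[0,\infty)$, with $\rho_j(0)=0$ and $\rho_j(\infty)=1$.

R2. $\rho_j''$ is locally Lipschitz, and $|\rho_j^{(k)}(u)|\le C(1+|u|)^{-k}$ for $k=1,2,3$ (almost everywhere for $k=3$).

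Tukey's bisquare satisfies both, although it lacks the continuous third derivative assumed in SZ.

For $t\in\mathbb R^p$ and $s>0$ define the following functions of an observation:
$$u(t,s)=\frac{y-x't}{s},\qquad L_j(t,s)=\rho_j(u(t,s)),\qquad W(t,s)=\frac{\|x\|}{s+|y-x't|}.$$
Thus $W$ measures leverage, discounted by the size of the residual. Put
$$S_Q(s)=\inf_t QL_0(t,s),\qquad \sigma(Q)=\inf\{s>0:S_Q(s)\le b\}.$$
By R2, $L_j$ and $S_Q$ are uniformly Lipschitz in $\log s$. Also $S_Q$ is nonincreasing, and $S_Q(\sigma(Q))=b$ if $\sigma(Q)>0$.

The MM-functional $B(Q)$ is the set of minimizers of $QL_1(\cdot,\sigma(Q))$, taken to be empty if $\sigma(Q)=0$. It is nonempty on all of $\mathcal H_\epsilon$ when $\rho_1\le\rho_0$, $\epsilon<1-b$ and $H_0$ charges no hyperplane of the $(y,z)$-space. Indeed, the objective functions then have lower limit at least $1-\epsilon>b$ as $\|t\|\to\infty$ or $s\to0$.

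The S-scale is $\hat\sigma=\sigma(P_n)$. Let $\hat t_j$ be a measurable global minimizer of $P_nL_j(\cdot,\hat\sigma)$. Then $\hat t_0$ is the S-estimate and $\hat\beta=\hat t_1$ is the MM-estimate. Statistics are set to zero when undefined.

Given $Q$ and a triple $(t_0,t_1,s)$, write $u_j=u(t_j,s)$, $W_j=W(t_j,s)$ and $\omega=\rho_1'(u_1)/u_1$, extended by continuity. Set
$$
\begin{gathered}
\varphi=\rho_1'(u_1)x/s,\qquad \chi=\rho_0(u_0)-b,\qquad a=Q[\rho_0'(u_0)u_0],\\
J=Q[\rho_1''(u_1)xx']/s^2,\qquad A=Q[\omega xx']/s^2,\qquad e=Q[\rho_1''(u_1)u_1x]/s,\\
\xi=J^{-1}(\varphi-e\chi/a),\qquad \Sigma=\operatorname{Cov}_Q(\xi).
\end{gathered}\tag{2.1}
$$
A hat indicates evaluation at $P_n$ and $(\hat t_0,\hat t_1,\hat\sigma)$. In particular, $P_n\hat\varphi=0$ and $P_n\hat\chi=0$.

## 3. The fast bootstrap and its correction.

Let $P_n^*$ be the empirical distribution of a bootstrap sample and $\mathbb P^*$ the bootstrap probability. SZ keep the weights fixed and compute
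$$\hat\beta^*=(P_n^*\hat\omega xx')^{-1}P_n^*\hat\omega xy,\qquad \hat\sigma^*=\hat\sigma P_n^*\rho_0(\hat u_0)/b.$$
The fast bootstrap replicate of $\sqrt n(\hat\beta-\beta)$ is
$$Z_n^*=\sqrt n\,\hat J^{-1}\Big[\hat A(\hat\beta^*-\hat\beta)-\frac{b\,\hat e}{\hat\sigma\hat a}(\hat\sigma^*-\hat\sigma)\Big].$$
The scale coefficient is printed in (3.7) of SZ without the factor $-1/\hat\sigma$. We use the value obtained by differentiating their fixed-point equations. With $A^*=P_n^*\hat\omega xx'/\hat\sigma^2$, we have
$$Z_n^*=\sqrt nP_n^*\hat\xi+\hat J^{-1}(\hat AA^{*-1}-I)\sqrt nP_n^*\hat\varphi.\tag{3.1}$$

Fix $\alpha\in(0,1)$ and a nonconstant convex function $g:\mathbb R^p\to\mathbb R$, which determines the shape of the region. The choices $|c'h|$, $c'h$ and $\max_j|h_j|$ give intervals, one-sided bounds and simultaneous intervals. Let $V$ be the set of vectors in $\mathbb R^p$ with first coordinate zero. For a law $\mu$ and a positive definite matrix $J$, define
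$$\pi(q;\mu,J)=\sup_{v\in V}\exp(-v'J^{-1}v/2)\;\mu\{h:g(h+J^{-1}v)>q\},\tag{3.2}$$
$$q(\mu,J)=\min\{q:\pi(q;\mu,J)\le\alpha\}.$$
The minimum exists because $\pi$ is nonincreasing and right continuous in $q$, with limits one and zero. The *corrected quantile* is $\hat q=q(\mu_n^*,\hat J)$, where $\mu_n^*$ is the bootstrap law of $Z_n^*$. Keeping only $v=0$ in (3.2) would give the usual quantile.

Choose $m=m_n\to\infty$ with $\log m_n=o(\log\log n)$, and put
$$K=m\sqrt n/(\log n)^2,\qquad r=m\sqrt{(\log n)/n}.$$

DEFINITION 1 (Sample check). The event $\mathcal G_n$ occurs if the estimates exist and:

G1. $P_n[L_j(t,\hat\sigma)-L_j(\hat t_j,\hat\sigma)]\ge\min(1,\|t-\hat t_j\|^2)/m$ for all $t$ and $j=0,1$.

G2. $P_n\hat W_j^2\le m$ for $j=0,1$, and $\hat W_1\le K$ at every observation.

G3. $\hat\sigma$, $\hat a$ and the eigenvalues of $\hat A$ and $\hat\Sigma$ are at least $1/m$.

By G1, the eigenvalues of $\hat J$ are at least $2/m$.

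Let $F_n$ be the set of $t$ for which some $s>0$ satisfies $|S_{P_n}(s)-b|\le2r$ and
$$P_nD\le r(P_nD^2)^{1/2}+r^2\quad\text{for all }D=L_1(t,s)-L_1(\bar t,s),\ \bar t\in\mathbb R^p.$$
Our confidence region is
$$R_n=\begin{cases}\{t:g(\sqrt n(\hat\beta-t))\le\hat q\}&\text{on }\mathcal G_n,\\ F_n&\text{otherwise.}\end{cases}$$

REMARK 1. For $g(h)=|c'h|$ the supremum in (3.2) is one-dimensional. Projection in the inner product defined by $J^{-1}$ gives
$$\sup\{(c'J^{-1}v)^2:v\in V,\ v'J^{-1}v\le1\}=c'J^{-1}c-c_1^2/J_{11}.$$
Put $\tau^2=c'\Sigma c$ and $\kappa=(c'J^{-1}c-c_1^2/J_{11})/\tau^2$. If $\kappa>0$, then $q(N(0,\Sigma),J)=\tau\ell_\alpha(\kappa)$, where $\ell_\alpha(\kappa)$ is the solution $\ell$ of
$$\max_{\delta\ge0}\exp\{-\delta^2/(2\kappa)\}\,\mathbb P(|N(0,1)+\delta|>\ell)=\alpha.\tag{3.3}$$

REMARK 2. The correction reuses the original bootstrap replicates. In the location model $V=\{0\}$, so the quantile is unchanged.

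## 4. Examples.

### 4.1. *A slope at the normal model.*

Let $H_0$ be the linear model with nondegenerate normal covariates and independent normal errors, and let $b=E\rho_0(N(0,1))$. Take for $\rho_1$ the bisquare with tuning constant 4.685, whose efficiency is 0.95. For any slope,
$$\kappa\approx0.95/E\rho_1''(N(0,1))\approx0.95/0.207\approx4.59.$$
Table 1 is obtained by evaluating (3.3) numerically. By Theorem 3(a), its third column bounds the worst-case asymptotic coverage of the uncorrected interval over $\mathcal H_\epsilon$, for every $\epsilon>0$. The entries in its last column exceed $\kappa\sqrt{2/\pi}\approx3.66$, so Theorem 3(b) applies to all three.

TABLE 1. *Limiting half-lengths at $H_0$, in standard errors, and coverage bounds (rounded)*

| Level | Uncorrected half-length | Upper bound on its worst-case coverage | Corrected half-length |
|---|---|---|---|
| 0.90 | 1.64 | 0.58 | 3.84 |
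| 0.95 | 1.96 | 0.64 | 4.62 |
| 0.99 | 2.58 | 0.75 | 6.11 |

### 4.2. *Contamination of zero weight.*

Even at a fixed distribution, points that the limiting fit rejects can destroy the limit law.

PROPOSITION 1. *Suppose that $\rho_0$ and $\rho_1$ equal one outside $(-c_0,c_0)$. Let $p=2$, and let $y$ and $z$ be independent standard normal under $H_0$. Let $\epsilon>0$, and let $\Psi\ge0$ be nondecreasing with $\Psi(w)=o(w^2)$ as $w\to\infty$. There is an $H\in\mathcal H_\epsilon$ such that:*

1. *condition* A1 *of Section 5 holds with $t_0=t_1=0$, and $J$ and $\Sigma$ are finite and positive definite;*
2. *all contaminating points have $|y|>c_0\sigma(H)$, and $H\Psi(W_1)<\infty$;*
3. *$\sqrt n\hat\beta$ has no limit distribution.*

The estimates are strongly consistent in this example, and the contamination contributes nothing to the expectations in conditions 1 and 2 of Theorem 1 of SZ. With $\rho_j(u)=1-(1-u^2/c_0^2)_+^4$, all the hypotheses of that theorem hold. For the global minimizer, it therefore needs a further assumption.

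## 5. Asymptotic properties.

The following conditions concern a fixed $H$. The quantities (2.1) are evaluated at $H$ and $(t_0,t_1,\sigma)$, and $\beta=t_1$.

A1. $\sigma=\sigma(H)>0$. For $j=0,1$, the function $HL_j(\cdot,\sigma)$ has a minimizer $t_j$, and its infimum outside any neighborhood of $t_j$ is strictly larger. Moreover $a>0$.

A2. $HW_1^2<\infty$ and $J$ is positive definite.

A3. A2 also holds with $(\rho_0,t_0)$ in place of $(\rho_1,t_1)$, $\Sigma$ is nonsingular, and $H[W_1^2\log^4(2+W_1)]<\infty$.

We call $H$ *regular* if A1–A3 hold, and write $q_\alpha(H)=q(N(0,\Sigma),J)$.

THEOREM 1 (Convergence at a fixed distribution). *Assume* R1, R2, A1 *and* A2. *Then $\sqrt n(\hat\beta-\beta)$ converges weakly to $N(0,\Sigma)$, and almost surely so does the bootstrap law of $Z_n^*$.*

REMARK 3. No moment of $x$ itself is required, and the S-estimate needs neither a moment condition nor a nonsingular Hessian. By Proposition 1, the second moment in A2 cannot be replaced by one of smaller order.

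The next theorem is our main result.

THEOREM 2 (Uniform validity). *Assume* R1 *and* R2.

(a) *With the supremum taken over all distributions $H$,*
$$\limsup_{n\to\infty}\ \sup_H\ \sup_{\beta\in B(H)}\mathbb P_H(\beta\notin R_n)\le\alpha.$$

(b) *Let $H_n$ be any distributions and $\beta_n\in B(H_n)$. Suppose that $\mathbb P_{H_n}(\mathcal G_n)\to1$ and that $\hat J^{-1}$ and $\hat\Sigma^{-1}$ are bounded in probability. Then the uncorrected method is consistent:*
$$\sup_{U\text{ convex}}\big|\mathbb P^*(Z_n^*\in U)-\mathbb P_{H_n}(\sqrt n(\hat\beta-\beta_n)\in U)\big|\to0\quad\text{in probability.}$$

(c) *If $H$ is regular, then $\mathbb P_H(\mathcal G_n)\to1$ and $\hat q\to q_\alpha(H)$ in probability.*

(d) *If $H$ satisfies* A1 *and $g$ is a seminorm, then $\sup_{t\in R_n}g(t-\beta)\to0$ almost surely.*

## 6. Optimality properties.

The lower bounds require a competitor to be valid only on $\mathcal H_\epsilon$. They apply in particular at $H=H_0$, if $H_0$ is regular.

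THEOREM 3 (Necessity of the correction). *Assume* R1 *and* R2. *Let $0\le\epsilon'<\epsilon$, and let $H\in\mathcal H_{\epsilon'}$ satisfy* A1 *and* A2 *with $\Sigma$ nonsingular.*

(a) *Let $R_n'$ be regions that, under $H$, are contained in $\{t:g(\sqrt n(\hat\beta-t))\le q\}$ with probability tending to one. Then*
$$\liminf_{n\to\infty}\ \sup_{G\in\mathcal H_\epsilon}\ \sup_{t\in B(G)}\mathbb P_G(t\notin R_n')\ge\pi(q;N(0,\Sigma),J).$$
*The right side exceeds $\alpha$ whenever $q<q_\alpha(H)$.*

(b) *Let $c,\tau,\kappa$ be as in Remark 1, with $\kappa>0$ and $\ell_\alpha(\kappa)\ge\kappa\sqrt{2/\pi}$. Let $I_n$ be any intervals satisfying*
$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal H_\epsilon}\ \sup_{t\in B(G)}\mathbb P_G(c't\notin I_n)\le\alpha.$$
*If $\mathbb P_H(\operatorname{length}(I_n)\le2\tau\ell/\sqrt n)\to1$, then $\ell\ge\ell_\alpha(\kappa)$.*

By Theorem 2(a) and (c), a single procedure attains these bounds at every regular $H$. The inequality assumed in (b) holds for all sufficiently small $\alpha$, since $\ell_\alpha(\kappa)$ is at least the usual normal quantile.

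## 7. Some concluding remarks.

As in Theorem 1 of SZ, the target is the MM-functional at the distribution that generates the data. Inference about the parameter of the uncontaminated model would also require a bound on the bias.

The results are asymptotic, and the error terms in our proof decrease only logarithmically. We give no rule for choosing $m$ in a given sample. Condition G1 and the set $F_n$ involve nonconvex optimization, as the estimates do. This work is done on the original sample and is not repeated for each resample.

When the inequality assumed in Theorem 3(b) fails, optimality is proved only in the sense of part (a), that is, among regions of the given shape placed at the MM-estimate.

## APPENDIX

**Proofs.** Constants $C$ may change from line to line, and $|h|_J^2=h'Jh$. Let $\mathcal F$ be the class of all the functions $L_j(t,s)$, and put $\Delta(Q)=\sup_{f\in\mathcal F}|Qf-Hf|$.

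The functions $u(t,s)$ lie in a finite-dimensional vector space, and $\rho_j$ is monotone in $|u|$. Hence $\mathcal F$ is a bounded VC-subgraph class. By van der Vaart and Wellner [(1996), Theorems 2.5.2, 2.6.7 and 2.14.1], it is Donsker and
$$E\Delta(P_n)^4\le C/n^2.\tag{A.1}$$
In particular, $\Delta(P_n)\to0$ almost surely.

LEMMA 1. *Fix $(t,s)$ and write $u=u(t,s)$ and $W=W(t,s)$. For $\delta\in\mathbb R^p$ and $|\nu|\le1/4$, put $w=W\|\delta\|$ and $\eta=w+|\nu|$.*

(a) *Let $F(t,s)=\psi(u)(x/s)^{\otimes k}$, where $\psi$ is $\rho_j$ or $u\rho_j'$ for $k=0$, $\rho_j'$ or $u\rho_j''$ for $k=1$, and $\rho_j''$ or $\rho_j'/u$ for $k=2$. Then $\|F(t,s)\|\le CW^k$. If $\eta\le1/4$, then*
$$W(t+\delta,se^\nu)\le2W,\qquad\|F(t+\delta,se^\nu)-F(t,s)\|\le C\eta W^k.$$

(b) *Let $D(\nu)=L_j(t+\delta,se^\nu)-L_j(t,se^\nu)$. For every $\delta$,*
$$|D(\nu)|\le C\min(1,w),\qquad|D(\nu)-D(0)|\le C|\nu|\min(1,w),$$
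$$\big|D(0)+\rho_j'(u)x'\delta/s-\tfrac12\rho_j''(u)(x'\delta/s)^2\big|\le Cw^2\min(1,w).$$

(c) *If $\eta\le1/4$, the function $\varphi(t,s)=\rho_1'(u)x/s$ satisfies*
$$\varphi(t+\delta,se^\nu)=(1-\nu)\varphi(t,s)-\rho_1''(u)(x'\delta/s+\nu u)x/s+O(\eta^2W).$$

PROOF. By R1 and R2, each $\psi$ is locally Lipschitz, with $|\psi|\le C(1+|u|)^{-k}$ and $|\psi'|\le C(1+|u|)^{-k-1}$ almost everywhere. For $\rho_j'/u$ near zero, write it as $\int_0^1\rho_j''(\theta u)\,d\theta$. Since $\|x\|/s=W(1+|u|)$, the norm of $F$ and its local Lipschitz constants in $t$ and $\log s$ are at most $CW^k$, $CW^{k+1}$ and $CW^k$. Also,
$$se^\nu+|y-x'(t+\delta)|\ge(1-\eta)(s+|y-x't|).$$
Integration along the segment from $(t,\log s)$ gives (a).

The first bound in (b) follows from (a) and boundedness. For the second, apply the same argument to $u\rho_j'$ and integrate over the log scale. The third is Taylor's formula combined with (a) if $w\le1/4$. For $w>1/4$ its left side is at most $C(1+w+w^2)\le Cw^2$. Part (c) is Taylor's formula, with (a) applied to the derivatives of $\varphi$. $\square$

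LEMMA 2. *Assume* A1, *and let $Q_n$ be distributions with $\Delta(Q_n)\to0$.*

(a) *If $s_n\to\sigma$, minimizers of $Q_nL_j(\cdot,s_n)$ exist for large $n$. They converge to $t_j$, as do points that minimize within $o(1)$.*

(b) *$\nu_n=\log(\sigma(Q_n)/\sigma)$ is $O(\Delta(Q_n))$. Moreover, $(a+o(1))\nu_n$ lies between two numbers of the form $(Q_n-H)L_0(t,s)$ with $(t,s)\to(t_0,\sigma)$.*

PROOF. The continuous functions $Q_nL_j(\cdot,s_n)$ converge uniformly to $HL_j(\cdot,\sigma)$, so A1 gives (a).

Let $t(s)$ minimize $HL_0(\cdot,s)$. Then $t(s)\to t_0$ as $s\to\sigma$, and
$$H[L_0(t(s),s)-L_0(t(s),\sigma)]\le S_H(s)-b\le H[L_0(t_0,s)-L_0(t_0,\sigma)].$$
By bounded convergence,
$$S_H(\sigma e^\nu)=b-(a+o(1))\nu\qquad(\nu\to0).\tag{A.2}$$
Since $|S_{Q_n}-S_H|\le\Delta(Q_n)$ and both functions are monotone, $\nu_n=O(\Delta(Q_n))$. At $s=\sigma(Q_n)$ we have $(a+o(1))\nu_n=S_{Q_n}(s)-S_H(s)$. This difference of minima lies between the values of $(Q_n-H)L_0(\cdot,s)$ at the two minimizers. $\square$

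LEMMA 3. *Assume* A1 *and* A2. *Suppose that $Q_nF\to HF$ when $F$ is $\varphi$, $W_1^2$, the integrand of $J$ or $e$, or $W_1^2\min(1,W_1/k)$, $k=1,2,\dots$. Let $\delta_n\to0$ and $\nu_n\to0$ be arbitrary, and put $s_n=\sigma e^{\nu_n}$ and $\zeta_n=J^{-1}(Q_n\varphi-\nu_ne)$. Then*
$$Q_n[L_1(\beta+\delta_n,s_n)-L_1(\beta,s_n)]=\tfrac12|\delta_n-\zeta_n|_J^2-\tfrac12|\zeta_n|_J^2+o(\|\delta_n\|^2+\nu_n^2).$$
*If $\beta+\delta_n$ minimizes $Q_nL_1(\cdot,s_n)$, then $\delta_n=\zeta_n+o(\|\zeta_n\|+|\nu_n|)$.*

PROOF. Lemma 1(b) and the minimality of $\beta$ give $H\varphi=0$, so $\zeta_n\to0$. Apply Lemma 1(b) at $(\beta,s_n)$. The remainder is at most
$$C\|\delta_n\|^2Q_n[W_1^2\min(1,W_1\|\delta_n\|)]=o(\|\delta_n\|^2).$$
By Lemma 1(a) and (c), the Hessian is $J+o(1)$ and $Q_n\varphi(\beta,s_n)=Q_n\varphi-\nu_ne+o(|\nu_n|)$. This proves the expansion. For the last claim, compare its values at $\delta_n$ and $\zeta_n$. $\square$

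PROOF OF THEOREM 1. Lemmas 2 and 3 apply almost surely to $Q_n=P_n$. Put $\nu_n=\log(\hat\sigma/\sigma)$. The map $(t,s)\mapsto L_0(t,s)$ is continuous in $L^2(H)$, so the Donsker property and Lemma 2 give $\nu_n=P_n\chi/a+o_P(n^{-1/2})$. Lemma 3 then yields
$$\sqrt n(\hat\beta-\beta)=\sqrt nP_n\xi+o_P(1),$$
which proves the first assertion.

Let $W_{1i}$ be the value of $W_1$ at observation $i$. By A2, $\max_{i\le n}W_{1i}=o(\sqrt n)$ almost surely. We claim that
$$\|\hat\beta-\beta\|\max_{i\le n}W_{1i}\to0\quad\text{almost surely.}\tag{A.3}$$
By Lemmas 2 and 3, $\|\hat\beta-\beta\|=O(T_n/n)$ almost surely, where
$$T_n=\Big\|\sum_{l\le n}\varphi_l\Big\|+\sup_{f\in\mathcal F}\Big|\sum_{l\le n}(f_l-Hf)\Big|.$$
Let $N$ be a power of two and $i\le N$. In this expression, delete observation $i$ from both sums and replace $\varphi$ by $\varphi1\{W_1\le\sqrt N\}$. Let $T^{(i)}$ be the maximum of the result over $n\le N$. It is independent of $W_{1i}$.

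The truncated function has mean $O(N^{-1/2})$, second moment $O(1)$ and fourth moment $O(N)$. Doob's inequality and (A.1) therefore give $E(T^{(i)})^4\le CN^2$. For each $\eta>0$,
$$\mathbb P_H\Big(\max_{i\le N}W_{1i}T^{(i)}>\eta N\Big)\le N\,H\min\Big(1,\frac{CW_1^4}{\eta^4N^2}\Big).$$
The sum over powers of two is at most $C\eta^{-2}HW_1^2$. Almost surely, for large $N$, we also have $T_n\le T^{(i)}+C(1+W_{1i})$ for all $i,n\le N$. The Borel–Cantelli lemma now gives (A.3).

By (A.3) and Lemma 1(a), the following hold almost surely. Eventually $\hat W_1\le2W_1$ at all observations, $(\hat J,\hat A,\hat e)\to(J,A,e)$, and $P_n\|\hat\varphi-\varphi\|^2\to0$. The changes in $\chi$ and in the integrand of $a$ are bounded by $C\min(1,W_0\|\hat t_0-t_0\|+|\nu_n|)$. The $P_n$-mean of this bound tends to zero by the strong law and bounded convergence. Hence $\hat a\to a$, $\hat\Sigma\to\Sigma$ and $\max_i\|\hat\xi_i\|=o(\sqrt n)$. By Lindeberg's theorem, the first term of (3.1) converges weakly to $N(0,\Sigma)$.

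We have $\omega\ge0$, and $\rho_1''(u_1)=0$ wherever $\omega=0$. Thus $h'Ah=0$ implies $h'Jh=0$, so $A$ is positive definite. Finally,
$$E^*\|A^*-\hat A\|^2\le CP_n\hat W_1^4/n,\qquad E^*\|\sqrt nP_n^*\hat\varphi\|^2\le CP_n\hat W_1^2.\tag{A.4}$$
The first bound tends to zero and the second is bounded, so the second term of (3.1) is negligible. $\square$

From now on, $\tilde O(c_n)$ denotes a quantity of norm at most $Cm^Cc_n$ for all large $n$. Neither $C$ nor the threshold for $n$ depends on the distribution or the sample. Every power of $m$ is of smaller order than every positive power of $\log n$.

LEMMA 4. *Let $\Omega_n$ be the event that $|P_nf-Hf|\le r(P_nf^2)^{1/2}+r^2$ for all members $f$ of $\mathcal F$ and all differences of two members. For large $n$, $\mathbb P_H(\Omega_n)\ge1-1/n$ for every $H$, and $B(H)\subset F_n$ on $\Omega_n$.*

PROOF. We use Theorem 6 of Maurer and Pontil (2009). Let $n\ge16$, and consider a class of $[0,1]$-valued functions whose restriction to any $2n$ points has a $1/n$-net of size at most $N$ in the maximum norm. With probability at least $1-1/n$, all its members satisfy
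$$Hf-P_nf\le(18V_n(f)\Lambda/n)^{1/2}+15\Lambda/(n-1),$$
where $\Lambda=\log(10Nn)$ and $V_n$ is the sample variance.

Divide $[0,\infty)$ by $O(n)$ points $v_l$ into intervals on which $\rho_j$ varies by less than $1/n$. On $2n$ observations, $L_j(t,s)$ is determined within $1/n$ by the signs of the $O(n^2)$ affine functions $(t,s)\mapsto y_i-x_i't\pm sv_l$. These have $O(n^{2p+2})$ sign patterns. The theorem therefore applies to the functions $(1\pm f)/2$ with $\Lambda\le C\log n$. Since $m\to\infty$, the probability bound follows.

On $\Omega_n$ we have $|S_{P_n}-S_H|\le2r$. Each $\beta\in B(H)$ then satisfies the definition of $F_n$ with $s=\sigma(H)$, because $HD\le0$. $\square$

LEMMA 5. *Let $Y_n$ be $n^{-1/2}$ times a sum of $n$ independent, identically distributed, centered vectors of norm $\tilde O(K)$. Suppose that their covariance $\Gamma$ and its inverse are $\tilde O(1)$. If $T_n=Y_n+\tilde O(1/\log n)$ on an event $E_n$, then*
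$$\mathbb P(E_n,\ T_n\in U)\le N(0,\Gamma)(U)+o(1),$$
*uniformly over sets $U$ that are convex or have a convex complement. Moreover, uniformly over samples in $\mathcal G_n$,*
$$\sup_{U\text{ convex}}|\mathbb P^*(Z_n^*\in U)-N(0,\hat\Sigma)(U)|=o(1).\tag{A.5}$$

PROOF. For standardized summands $X$, the error of the normal approximation over convex sets is at most $C_pE\|X\|^3/\sqrt n$ [Bentkus (2003)]. Here this is $\tilde O(K/\sqrt n)=o(1)$. The $\eta$-neighborhood of the boundary of a convex set has standard normal measure at most $C_p\eta$ [Bhattacharya and Ranga Rao (1976), Section 3]. These two facts give the first claim.

On $\mathcal G_n$ the bounds in (A.4) are $\tilde O((\log n)^{-4})$ and $Cm$. So, with bootstrap probability tending uniformly to one, $\|A^*-\hat A\|\le1/\log n$ and $\|\sqrt nP_n^*\hat\varphi\|\le m$. The second term of (3.1) is then $\tilde O(1/\log n)$. Apply the first claim to $U$ and to its complement. $\square$

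PROOF OF THEOREM 2. Put $E=\mathcal G_n\cap\Omega_n$. Consider any sequence or subsequence $H=H_n$, $\beta=\beta_n\in B(H_n)$ with
$$\mathbb P_H(E)\ge\alpha.\tag{A.6}$$
Let $\sigma=\sigma(H)$ and $t_1=\beta$, and choose a nonrandom $t_0$ with $HL_0(t_0,\sigma)\le b+1/n$. Functions without hats are evaluated at $(t_0,t_1,\sigma)$. Throughout, $n$ is large.

*Step 1: localization on $E$.* For $|\nu|\le1/4$ and any $t$, put
$$D=L_j(t,\hat\sigma e^\nu)-L_j(\hat t_j,\hat\sigma e^\nu),\qquad\theta=\min(1,\|t-\hat t_j\|).$$
Since $\min(1,\hat W_j\|t-\hat t_j\|)\le(1+\hat W_j)\theta$, Lemma 1(b), G1 and G2 give
$$P_nD\ge\theta^2/m-C\sqrt m|\nu|\theta,\qquad P_nD^2\le Cm\theta^2.\tag{A.7}$$
Thus $-Cm^2\nu^2\le\inf_tP_nD\le0$. Also $P_nL_0(\hat t_0,\hat\sigma e^\nu)=b-\hat a\nu+O(\nu^2)$, so
$$S_{P_n}(\hat\sigma e^\nu)=b-\hat a\nu+O(m^2\nu^2).$$
This is below $b-2r$ at $\nu=3mr$ and above $b+2r$ at $\nu=-3mr$. But $|S_{P_n}(\sigma)-b|\le2r$. By monotonicity, $\nu=\log(\sigma/\hat\sigma)$ satisfies $|\nu|\le3mr$. We keep this value of $\nu$.

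For $t=t_j$ we have $HD\le1/n\le r^2$. Combining (A.7) with the definition of $\Omega_n$ gives $\theta^2/m\le Cm^{3/2}r\theta+2r^2$. Hence
$$\|\hat t_0-t_0\|+\|\hat\beta-\beta\|+|\nu|=\tilde O(r).$$

*Step 2: linearization on $E$.* Put $\gamma=(\log n)^{-3/2}$. At every observation,
$$\hat W_1\|\hat\beta-\beta\|+|\nu|=\tilde O(Kr)=\tilde O(\gamma).$$
By Lemma 1(a), all observations have $W_1\le2K$, and $P_nW_1^2\le4m$. Lemma 1(b) and (c), together with the first-order conditions for $\hat t_0$ and $\hat\beta$, give
$$P_n\chi=-\hat a\nu+\tilde O(r^2),\qquad P_n\varphi=\hat J(\hat\beta-\beta)-\nu\hat e+\tilde O(\gamma r).$$
In particular both averages are $\tilde O(r)$, and
$$\sqrt n(\hat\beta-\beta)=\sqrt n\,\hat J^{-1}(P_n\varphi-\hat eP_n\chi/\hat a)+\tilde O(1/\log n).\tag{A.8}$$

Let $\mathcal M$ be the finite list consisting of the integrands of $J$, $e$ and $a$ and the products of two coordinates of $(\varphi,\chi)$. By Lemma 1(a) and G2, $P_n\hat F-P_nF=\tilde O(\gamma)$ for $F\in\mathcal M$. For the terms involving $u_0$, we use that the bound for $k=0$ holds for all $\eta$, by boundedness.

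*Step 3: removal of the unobserved mass.* Put $\lambda=nH(W_1>2K)$, and let $Q$ be $H$ conditioned on $W_1\le2K$. By Step 2, every event $E'\subset E$ satisfies
$$\mathbb P_H(E')=(1-\lambda/n)^n\mathbb P_Q(E')\le\exp(-\lambda)\,\mathbb P_Q(E').\tag{A.9}$$
So (A.6) implies $\lambda\le\log(1/\alpha)$ and $\mathbb P_Q(E)\ge\alpha$. If $QW_1^2>8m$, Chebyshev's inequality would give
$$\mathbb P_Q(E)\le\mathbb P_Q(P_nW_1^2\le4m)\le16K^2/(nQW_1^2)=o(1).$$
Therefore $QW_1^2\le8m$.

Each $F\in\mathcal M$ has norm at most $C(1+W_1^2)$, so the entries of $P_nF$ have variance $\tilde O((\log n)^{-4})$ under $Q$. Let $E_1$ be the part of $E$ on which
$$\max_{F\in\mathcal M}\|P_nF-QF\|\le\gamma,\qquad\|\sqrt n(P_n-Q)(\varphi,\chi)\|\le m.$$
Then $\mathbb P_Q(E\setminus E_1)\to0$. In particular $E_1$ is nonempty, so bounds derived on $E_1$ for nonrandom quantities hold unconditionally. One such bound is $Q(\varphi,\chi)=\tilde O(r)$.

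Now define $J,e,a,\xi,\Sigma$ by (2.1) using $Q$. On $E_1$, the quantities $J,e,a$ and the covariance of $(\varphi,\chi)$ are within $\tilde O(\gamma)$ of their hatted versions. By G1–G3, the same is true of $J^{-1}$, $a^{-1}$, $\Sigma$ and $\Sigma^{-1}$. All these quantities are $\tilde O(1)$, and $J$ is positive definite.

*Step 4: the size of the shift.* Put $v=\sqrt nQ\varphi$ and $d=J^{-1}v$. Both are $\tilde O(\sqrt{\log n})$. Let $D=L_1(\beta+d/\sqrt n,\sigma)-L_1(\beta,\sigma)$. Since $\beta\in B(H)$ and $D\le1$,
$$0\le nHD\le(n-\lambda)QD+\lambda.$$
Lemma 1(b) and $QW_1^3\le16Km$ give
$$nQD=-\tfrac12v'J^{-1}v+O(Km\|d\|^3/\sqrt n)=-\tfrac12v'J^{-1}v+\tilde O((\log n)^{-1/2}).$$
Consequently
$$\tfrac12v'J^{-1}v\le\lambda+o(1).\tag{A.10}$$

Since $\rho_1'$ is bounded, we may differentiate $HL_1(\cdot,\sigma)$ in the intercept, which gives $H\rho_1'(u_1)=0$. Thus $Q\rho_1'(u_1)=O(1/n)$. As $\sigma\ge1/(2m)$, the first coordinate of $v$ is $\tilde O(n^{-1/2})$. Replace it by zero. Then $v\in V$, and (A.10) still holds. By Step 3, it also holds on $E_1$ with $\hat J$ in place of $J$.

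Finally, $0\le H\chi\le1/n$ gives $Q\chi=O(1/n)$. On $E_1$, equation (A.8) becomes
$$\sqrt n(\hat\beta-\beta)=\sqrt n(P_n-Q)\xi+J^{-1}v+\tilde O(1/\log n).\tag{A.11}$$

*Step 5: proof of* (a). Suppose that (a) fails. By Lemma 4, along a subsequence there are $H$ and $\beta$ with $\mathbb P_H(E,\ \beta\notin R_n)\ge\alpha'$ for a fixed $\alpha'>\alpha$. Then (A.6) holds. Define the nonrandom function
$$G_n(q)=N(J^{-1}v,\Sigma)\{h:g(h)>q\}.$$
On $E_1$, the total variation distance between $N(\hat J^{-1}v,\hat\Sigma)$ and $N(J^{-1}v,\Sigma)$ tends uniformly to zero, by Step 3. Use this $v$ in the inequality $\pi(\hat q;\mu_n^*,\hat J)\le\alpha$. By (A.5) and (A.10), there are nonrandom $\eta_n\downarrow0$ such that
$$\exp(-\lambda)G_n(\hat q)\le\alpha+\eta_n\quad\text{on }E_1.$$
Let $q_n\in[-\infty,\infty)$ be the smallest $q$ satisfying this inequality. It is nonrandom, and $\hat q\ge q_n$ on $E_1$. By (A.9), (A.11) and Lemma 5,
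$$
\begin{aligned}
\mathbb P_H(E,\ \beta\notin R_n)&\le\exp(-\lambda)\,\mathbb P_Q\big(E_1,\ g(\sqrt n(\hat\beta-\beta))>q_n\big)+o(1)\\
&\le\exp(-\lambda)G_n(q_n)+o(1)\le\alpha+o(1).
\end{aligned}
$$
This is a contradiction.

*Proof of* (b). Here $\mathbb P_H(E)\to1$, so Steps 1–4 apply with $\lambda\to0$ and $\mathbb P_Q(E_1)\to1$. The total variation distance between $\mathbb P_H$ and $\mathbb P_Q$ tends to zero. By Step 3, $J^{-1}$ and $\Sigma^{-1}$ are bounded, and (A.10) gives $J^{-1}v\to0$. By (A.11) and Lemma 5, both laws in (b) are within $o(1)$ of $N(0,\Sigma)$ over convex sets, the bootstrap law on the event $E_1$.

*Proof of* (c). By A3, the proof of (A.3) applies to both regression estimates. So, almost surely, $\hat W_j\le2W_j$ at all observations for large $n$, and both empirical Hessians have positive definite limits. Condition G3 and the first part of G2 then hold eventually. The rest of G2 holds with probability tending to one, because $nH(W_1>K/2)\to0$ by A3 and Markov's inequality.

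For G1, apply Lemma 1(b) at $(\hat t_j,\hat\sigma)$. If $\|t-\hat t_j\|\le\eta$, the remainder is at most $C\|t-\hat t_j\|^2P_n[W_j^2\min(1,\eta W_j)]$. For a small fixed $\eta$, this is eventually at most half the quadratic term. Outside this ball, A1 and uniform convergence bound the increase in the objective below by a positive constant. Since $m\to\infty$, G1 holds eventually.

Large $v$ contribute negligibly to (3.2). Hence $\pi(q;N(0,\Sigma),J)$ is continuous in $(\Sigma,J)$, and its supremum is attained. By (A.5), it is the limit in probability of $\pi(q;\mu_n^*,\hat J)$ for each $q$. It exceeds $\alpha$ for $q<q_\alpha(H)$. For $q>q_\alpha(H)$ it is strictly below $\alpha$, because $\{q_\alpha(H)<g<q\}$ is a nonempty open set. Thus $\hat q\to q_\alpha(H)$ in probability.

*Proof of* (d). By (A.2), the scales $s$ in the definition of $F_n$ converge uniformly to $\sigma$, almost surely. Points of $F_n$ minimize $P_nL_1(\cdot,s)$ within $2r$, so they converge uniformly to $\beta$ by Lemma 2(a). On $\mathcal G_n$, only vectors with $v'\hat J^{-1}v\le2\log(1/\alpha)$ affect $\hat q$. Hence (A.5) gives $\hat q=\tilde O(1)$, and every $t\in R_n$ satisfies $g(t-\beta)\le\hat q/\sqrt n+g(\hat\beta-\beta)\to0$. $\square$

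PROOF OF THEOREM 3. Fix a bounded function $f$ with $Hf=0$, a number $\vartheta$, a vector $v\in V$ and $\lambda>v'J^{-1}v/2$. Put
$$dQ_n=(1+\vartheta f/\sqrt n)\,dH,\qquad d=J^{-1}v,\qquad h_0=\vartheta H(f\xi).$$
Let $M_n$ be the point mass at
$$x_n=(1,0,\dots,0)'+nv,\qquad y_n=x_n'\{\beta+(h_0-d)/\sqrt n\},$$
and let $H_n=(1-\lambda/n)Q_n+(\lambda/n)M_n$. For large $n$ we have $H_n\ge(1-\epsilon)H_0$, that is, $H_n\in\mathcal H_\epsilon$. Also
$$\mathbb P_{H_n}\ge(1-\lambda/n)^n\,\mathbb P_{Q_n}.\tag{A.12}$$

By Lemma 2, there are $\beta_n\in B(H_n)$ with $\beta_n\to\beta$, and $\sqrt n\log(\sigma(H_n)/\sigma)\to\vartheta H(f\chi)/a$. Apply Lemma 3 to $Q_n$ at the scale $\sigma(H_n)$, so that $\sqrt n\zeta_n\to h_0$. Put $h_n=\sqrt n(\beta_n-\beta)$. Comparison of $\beta_n$ with $\beta+(h_0-d)/\sqrt n$, which fits the added point exactly, gives
$$\tfrac12|h_n-h_0|_J^2+\lambda\rho_1\Big(\frac{x_n'(h_0-d-h_n)}{\sqrt n\,\sigma(H_n)}\Big)\le\tfrac12|d|_J^2+o(1+\|h_n\|^2).$$
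Thus $h_n$ is bounded. Since $\lambda>|d|_J^2/2$, the argument of $\rho_1$ is bounded too, which forces $v'(h_n-h_0)\to-v'd=-|d|_J^2$. Therefore
$$|h_n-h_0+d|_J^2=|h_n-h_0|_J^2+2v'(h_n-h_0)+|d|_J^2\le o(1),$$
and we conclude that
$$\sqrt n(\beta_n-\beta)\to h_0-d.\tag{A.13}$$

For (a), take $\vartheta=0$. By Theorem 1 and (A.13), $\sqrt n(\hat\beta-\beta_n)$ converges under $H$ to $N(d,\Sigma)$. The set $\{g>q\}$ is open, so (A.12) gives
$$\liminf_n\mathbb P_{H_n}(\beta_n\notin R_n')\ge\exp(-\lambda)\,N(d,\Sigma)\{g>q\}.$$
Let $\lambda\downarrow v'J^{-1}v/2$ and take the supremum over $v$.

For (b), write $\ell_\alpha=\ell_\alpha(\kappa)$, let $Z$ be standard normal, and suppose that $\ell<\ell_\alpha$. For $\delta\ge\ell_\alpha$, the derivative of $\log\mathbb P(|Z+\delta|>\ell_\alpha)$ is strictly less than $\sqrt{2/\pi}\le\delta/\kappa$. The maximum in (3.3) is therefore attained at some $\delta<\ell_\alpha$. Fix this $\delta$, and choose $\ell'$ with $\max(\ell,\delta)<\ell'<\ell_\alpha$. By Remark 1, there is $v\in V$ with $c'J^{-1}v=\tau\delta$ and $v'J^{-1}v=\delta^2/\kappa$.

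Let $T_n$ be the midpoint of $I_n$, and put $X_n=\{\sqrt n(T_n-c'\beta)-c'h_0\}/\tau$. By contiguity, the bound on the length also holds under $Q_n$. Apply (A.12) and (A.13) to $\pm v$, and let $\lambda\downarrow\delta^2/(2\kappa)$. For every $\vartheta$,
$$\limsup_n\mathbb P_{Q_n}(|X_n\pm\delta|>\ell')\le\alpha\exp\{\delta^2/(2\kappa)\}=\mathbb P(|Z+\delta|>\ell_\alpha).\tag{A.14}$$
Since $\delta<\ell'$, the average of the two indicators in (A.14) is $l(X_n)$, where
$$l(x)=\tfrac12\big(1\{|x|>\ell'+\delta\}+1\{|x|>\ell'-\delta\}\big).$$
This loss is a nondecreasing function of $|x|$.

Consider the model $(1+\vartheta f)\,dH$, with information $Hf^2$, and the parameter $c'\beta+\vartheta c'H(f\xi)$. The local asymptotic minimax theorem [van der Vaart (1998), Theorem 8.11] states that
$$\sup_{\Theta\text{ finite}}\liminf_n\max_{\vartheta\in\Theta}E_{Q_n}l(X_n)\ge El(\varrho Z),\qquad\varrho^2=\frac{\{c'H(f\xi)\}^2}{\tau^2Hf^2}.$$
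Let $f\to c'\xi$ in $L^2(H)$, so that $\varrho^2\to1$. With (A.14) we obtain $\mathbb P(|Z+\delta|>\ell')\le\mathbb P(|Z+\delta|>\ell_\alpha)$, which contradicts $\ell'<\ell_\alpha$. $\square$

PROOF OF PROPOSITION 1. For standard normal $y$,
$$E\rho_j((y-\mu)/s)=\int_0^\infty\mathbb P(|y-\mu|>sv)\,d\rho_j(v)$$
is even in $\mu$, strictly increasing in $|\mu|$, and has a positive second derivative at zero. Hence there is $\gamma_0>0$ such that, for $s$ near $\sigma(H_0)$,
$$H_0[L_j(t,s)-L_j(0,s)]\ge\gamma_0\min(1,\|t\|^2).$$
Take $\epsilon_1\in(0,\epsilon]$ so small that $(1-\epsilon_1)\gamma_0\ge2\epsilon_1$ and the solution $\sigma$ of $(1-\epsilon_1)H_0L_0(0,\sigma)+\epsilon_1=b$ lies in this range. Put $\lambda=\epsilon_1/32$.

Let $n_k$ be integers with $n_1>4c_0^2\sigma^2$ and $n_{k+1}\ge2n_k$. Form $H$ from $(1-\epsilon_1)H_0$ by adding mass $\lambda/n_k$ at each point $(y,z)=(\sqrt{n_k},n_k)$, and the remaining mass at $o=(c_0\sigma+2,0)$. Let $H^{(k)}$ be obtained by moving all atoms after the $k$th to $o$.

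Atom $k$ has loss below one at $(t,\sigma)$ only if $1/n_k\le16\|t\|^2$. Such atoms have total mass at most $\epsilon_1\|t\|^2$, and $o$ has loss one when $\|t\|\le1$. Therefore
$$H[L_j(t,\sigma)-L_j(0,\sigma)]\ge\epsilon_1\min(1,\|t\|^2),$$
and likewise for $H^{(k)}$. Since $a>0$, the argument for (A.2) shows that all these distributions have S-scale $\sigma$. They satisfy A1 with $t_0=t_1=0$. They have $e=0$ and share the same positive definite $J$ and $\Sigma$. Each $H^{(k)}$ also satisfies A2.

We choose the $n_k$ inductively. Sample from $H^{(k-1)}$, and let $P_n'$ result from replacing one copy of $o$ by $(\sqrt n,n)$. This changes averages over $\mathcal F$ by at most $1/n$. By Lemma 2, the new estimates are consistent, and $s_n=\sigma(P_n')$ has the same linear expansion as $\hat\sigma$. Put $h=(0,1)'$. By Lemma 3,
$$n\Big[P_nL_1(h/\sqrt n,s_n)-\min_tP_nL_1(t,s_n)\Big]$$
converges in law to $|h-Y|_J^2/2$, where $Y\sim N(0,\Sigma)$. It is therefore below one with probability tending to some $p_0>0$ that does not depend on $k$.

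The replacement lowers the objective at $h/\sqrt n$ by $1/n$, and does not lower it at any $t$ that gives the new point loss one. On the event just described, every new minimizer $t$ thus satisfies $|\sqrt n-t_{(1)}-nt_{(2)}|<c_0s_n$. Its slope then has $\sqrt n\,t_{(2)}=1+o(1)$.

If $n_k=n$, a sample from $H^{(k)}$ is obtained by replacing each copy of $o$ independently with probability $\lambda/(nH^{(k-1)}\{o\})$. The conditional probability of exactly one replacement tends to $\lambda\exp(-\lambda)$. We can therefore choose $n_k$ so large that, at $n=n_k$,
$$\mathbb P_{H^{(k)}}\big(|\sqrt n\hat\beta_{(2)}-1|\le1/k\big)\ge\tfrac12p_0\lambda\exp(-\lambda).$$
We also require $\Psi(2\sqrt{n_k})/n_k\le2^{-k}$. Since $W_1\le2\sqrt{n_k}$ at atom $k$, this gives $H\Psi(W_1)<\infty$.

By Theorem 1, there is $n_k'>n_k$ at which the law of $\sqrt n\hat\beta$ under $H^{(k)}$ is within Prokhorov distance $1/k$ of $N(0,\Sigma)$. Require $n_{k+1}\ge2kn_k'$. Samples of size at most $n_k'$ from $H$ and $H^{(k)}$ then differ by at most $\lambda/k$ in total variation. Under $H$, any limit law of $\sqrt n\hat\beta$ would have to be $N(0,\Sigma)$ and also give positive mass to the line on which the slope equals one. This is impossible. $\square$
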